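# A SHORT PROOF OF THE MULTIPLIER RULE FOR PROPERLY EFFICIENT POINTS IN VECTOR GENERALIZED SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider vector generalized semi-infinite programs with continuously differentiable data and a compact-valued, upper semicontinuous index mapping. Guerra-Vázquez, Hernández-Rebollar and Rückmann proved that, under the extended Mangasarian-Fromovitz constraint qualification, a properly efficient point satisfies a multiplier rule in which every objective has a positive weight. We give a short, self-contained proof under the same assumptions. For $p$ objectives and trade-off bound $K$, it yields weights between $1$ and $\max\{1,(p-1)K\}$, and this range is best possible.

**KEYWORDS:** vector optimization, generalized semi-infinite programming, properly efficient point, positive multipliers, trade-off bound.

**MSC:** 90C29, 90C34, 90C46.

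**RESUMEN**

Consideramos programas vectoriales semi-infinitos generalizados con datos continuamente diferenciables y una aplicación de índices semicontinua superiormente con valores compactos. Guerra-Vázquez, Hernández-Rebollar y Rückmann probaron que, bajo la condición extendida de Mangasarian-Fromovitz, un punto propiamente eficiente satisface una regla de multiplicadores en la que cada objetivo tiene peso positivo. Damos una demostración breve y autocontenida bajo las mismas hipótesis. Para $p$ objetivos y una cota $K$ de las tasas de intercambio se obtienen pesos entre $1$ y $\max\{1,(p-1)K\}$, y este rango es óptimo.

**PALABRAS CLAVE:** optimización vectorial, programación semi-infinita generalizada, punto propiamente eficiente, multiplicadores positivos.

## 1. INTRODUCTION

The subject of this note is the vector generalized semi-infinite programming problem

$$VGSIP:\quad \text{"min"}\ (f_1(x),\dots,f_p(x))\ \text{ s.t. } x\in M,$$

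where

$$M=\{x\in\mathbb R^n\mid G(x,y)\ge 0,\ y\in Y(x)\},\qquad Y(x)=\{y\in\mathbb R^m\mid v_l(x,y)\ge0,\ l\in L\}$$

and $L$ is a finite set of positive integers. We put $P=\{1,\dots,p\}$ and keep the standing assumptions of [4]:

- The real-valued functions $f_i$, $G$ and $v_l$ are continuously differentiable. Their gradients are written as row vectors.
- Each set $Y(x)$ is compact, and $Y$ is upper semicontinuous: an open set containing $Y(x)$ also contains $Y(x')$ for all $x'$ near $x$.

Two solution concepts will be needed.

**Definition 1.1.** Let $\bar x\in M$.

(a) The point $\bar x$ is *locally weakly efficient* if it has a neighbourhood $U$ such that no $x\in M\cap U$ satisfies $f_i(x)<f_i(\bar x)$ for all $i\in P$.

(b) The point $\bar x$ is *properly efficient with bound* $K>0$ if, whenever $x\in M$ and $f_i(x)<f_i(\bar x)$, some $j\in P$ satisfies

$$f_j(x)>f_j(\bar x)\quad\text{and}\quad f_i(\bar x)-f_i(x)\le K\,\big(f_j(x)-f_j(\bar x)\big). \tag{1.1}$$

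If this is required only for feasible $x$ in a neighbourhood of $\bar x$, then $\bar x$ is *locally properly efficient with bound* $K$.

Part (b) is Geoffrion's notion [3] and implies efficiency. In [4] the second inequality in (1.1) is strict. This gives the same properly efficient points, and every constant admissible there is admissible here.

For $\bar x\in M$ let

$$Y_0(\bar x)=\{y\in Y(\bar x)\mid G(\bar x,y)=0\}.$$

With each $\bar y\in Y_0(\bar x)$ we associate the set $L_0(\bar x,\bar y)=\{l\in L\mid v_l(\bar x,\bar y)=0\}$ and the Lagrangian

$$\mathcal L^{(\bar x,\bar y)}(x,y,\alpha,\gamma)=\alpha G(x,y)-\sum_{l\in L_0(\bar x,\bar y)}\gamma_l v_l(x,y).$$

The set $F(\bar x,\bar y)$ of lower level Fritz John multipliers consists of all $(\alpha,\gamma)$ with non-negative components such that

$$\alpha+\sum_{l\in L_0(\bar x,\bar y)}\gamma_l=1,\qquad D_y\mathcal L^{(\bar x,\bar y)}(\bar x,\bar y,\alpha,\gamma)=0.$$

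The constraints enter the optimality conditions through the (possibly empty) set of row vectors

$$V(\bar x)=\{D_x\mathcal L^{(\bar x,\bar y)}(\bar x,\bar y,\alpha,\gamma)\mid \bar y\in Y_0(\bar x),\ (\alpha,\gamma)\in F(\bar x,\bar y)\}.$$

Our aim is a simpler proof of the main result of Guerra-Vázquez, Hernández-Rebollar and Rückmann [4, Theorem 3.3]. It says that, at a properly efficient point where the extended Mangasarian-Fromovitz constraint qualification holds, some combination of the gradients $Df_i(\bar x)$ with *strictly positive* weights is a non-negative combination of elements of $V(\bar x)$.

The proof in [4] is the only earlier one known to us. It begins with an argument in the contingent cone of $M$. For each objective it then distinguishes two cases, selects a maximal set of simultaneously decreasing objectives and proves a trade-off inequality for derivatives. Finally it adds the $p$ resulting identities. We avoid all of these steps by using (1.1) once, on function values. This makes $\bar x$ weakly efficient for $p$ explicit positive combinations of the objectives, and the ordinary multiplier rule for these combinations is already the desired statement.

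Both ingredients come from earlier work.

- The description of proper efficiency by finitely many positive weighted sums is due to Podinovskii and Nogin [11]. Closely related are the enlarged ordering cones of Henig [6] and the scalarization of Choo and Atkins [1]. The combinations $f_i+Kf_j$ appear in Geoffrion's treatment of convex problems [3]; see [9] for their use with a preset bound.
- The Fritz John rule for a single objective on $M$ is due to Jongen, Rückmann and Stein [7], and Stein [12] gave a short proof of it. We follow the usual feasible direction scheme.

For positive multipliers in nonsmooth problems with a fixed index set, see [8, 13]. The contribution of this note is to reduce the theorem of [4] to the two ingredients above, to prove them directly, and to obtain the sharp range of the weights along the way. No result of the cited papers is used in our proofs.

Section 2 provides two lemmas. Section 3 treats locally weakly efficient points and then properly efficient points. Section 4 concludes.

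## 2. NOTATIONS AND LEMMAS

From now on $\bar x\in M$ is fixed. The *extended Mangasarian-Fromovitz constraint qualification* (EMFCQ) holds at $\bar x$ if some $d^0\in\mathbb R^n$ satisfies

$$w\,d^0<0\quad\text{for all } w\in V(\bar x).$$

The set $V(\bar x)$ is compact. To see this, extend each $\gamma$ by zeros to all of $L$. The triples $(y,\alpha,\gamma)$ that define $V(\bar x)$ then form the subset of $Y_0(\bar x)\times\{\text{unit simplex}\}$ given by the equations

$$\gamma_lv_l(\bar x,y)=0,\ l\in L,\qquad \alpha D_yG(\bar x,y)-\sum_{l\in L}\gamma_lD_yv_l(\bar x,y)=0.$$

This is a closed subset of a compact set, and $V(\bar x)$ is a continuous image of it.

We write $\operatorname{conv}(S)$ for the convex hull of $S$. Our only separation tool is the classical alternative of Gordan in its form for compact sets.

**Lemma 2.1.** Let $S\subset\mathbb R^r$ be a non-empty compact set of row vectors with $0\notin\operatorname{conv}(S)$. Then some $d\in\mathbb R^r$ satisfies $s\,d<0$ for all $s\in S$.

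**Proof.** The set $\operatorname{conv}(S)$ is compact, so it has a point $z\neq0$ of least Euclidean norm. For $s\in S$, the function $t\mapsto\|z+t(s-z)\|^2$ attains its minimum over $[0,1]$ at $t=0$. Hence $s\,z^\top\ge\|z\|^2>0$, and we take $d=-z^\top$. △

The second lemma is known; under EMFCQ it is quoted in [4, Lemma 2.2 (ii)] from [5]. We prove it by moving an index that is violated at a nearby point to an index that is violated at $\bar x$. Shifts of this kind are familiar from the sensitivity analysis of nonlinear programs (cf. [2], and [7, 12] for the present setting).

**Lemma 2.2.** Let $d\in\mathbb R^n$ satisfy $w\,d>0$ for all $w\in V(\bar x)$. Then $\bar x+td\in M$ for all sufficiently small $t>0$.

**Proof.** Otherwise there are $t_\nu\downarrow0$ and $y^\nu\in Y(\bar x+t_\nu d)$ with $G(\bar x+t_\nu d,y^\nu)<0$. By the assumptions on $Y$, the sequence $y^\nu$ is bounded, so we may suppose that $y^\nu\to\bar y$. Continuity gives $\bar y\in Y(\bar x)$ and $G(\bar x,\bar y)\le0$. As $\bar x\in M$, it follows that $\bar y\in Y_0(\bar x)$.

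Put $h_0=G$, $h_l=-v_l$ for $l\in L$, and $I=\{0\}\cup L_0(\bar x,\bar y)$. With derivatives taken at $(\bar x,\bar y)$, consider the following vectors in $\mathbb R\times\mathbb R^m$:

$$(1,\,0)\qquad\text{and}\qquad (D_xh_k\,d,\ D_yh_k),\quad k\in I.$$

Suppose that a convex combination of them vanishes, with weight $\sigma$ on the first vector and weights $\beta_k$ on the others. Then $\sigma<1$, and the numbers $\beta_k/(1-\sigma)$ form an element of $F(\bar x,\bar y)$. The corresponding $w\in V(\bar x)$ satisfies $w\,d=-\sigma/(1-\sigma)\le0$, contrary to the hypothesis.

Thus Lemma 2.1 provides a vector $(\tau,\eta)$ whose product with each of these vectors is negative. In particular $\tau<0$, and after scaling to $\tau=-1$ we have

$$D_xh_k\,(-d)+D_yh_k\,\eta<0,\qquad k\in I.$$

By continuity of the derivatives, each $h_k$ with $k\in I$ decreases strictly in the direction $(-d,\eta)$ throughout a ball around $(\bar x,\bar y)$. For large $\nu$, the step $t_\nu(-d,\eta)$ from the point $(\bar x+t_\nu d,y^\nu)$ stays in this ball, so

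$$h_k(\bar x,\,y^\nu+t_\nu\eta)<h_k(\bar x+t_\nu d,\,y^\nu)\le0,\qquad k\in I.$$

For $l\in L\setminus I$ we have $h_l(\bar x,\bar y)<0$, and hence also $h_l(\bar x,y^\nu+t_\nu\eta)<0$ for large $\nu$. Therefore $y^\nu+t_\nu\eta\in Y(\bar x)$ and $G(\bar x,y^\nu+t_\nu\eta)<0$, which contradicts $\bar x\in M$. △

## 3. NECESSARY CONDITIONS FOR LOCALLY WEAKLY EFFICIENT AND PROPERLY EFFICIENT POINTS

We say that the *multiplier rule holds at $\bar x$ with weights* $\lambda_i$, $i\in P$, if there are finitely many $y^j\in Y_0(\bar x)$, $(\alpha^j,\gamma^j)\in F(\bar x,y^j)$ and $\mu_j\ge0$, $j=1,\dots,q$, such that

$$\sum_{i\in P}\lambda_iDf_i(\bar x)-\sum_{j=1}^q\mu_jD_x\mathcal L^{(\bar x,y^j)}(\bar x,y^j,\alpha^j,\gamma^j)=0. \tag{3.1}$$

The second sum may be empty. Under EMFCQ we establish this rule

- with non-negative weights at a locally weakly efficient point (Theorem 3.1), and
- with positive weights at a (locally) properly efficient point (Theorem 3.2).

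The first statement is [4, Theorem 3.1], with the normalization of the weights made explicit.

**Theorem 3.1.** Let $\bar x$ be locally weakly efficient for VGSIP, and let EMFCQ hold at $\bar x$. Then the multiplier rule (3.1) holds with weights $\lambda_i\ge0$ satisfying $\sum_{i\in P}\lambda_i=1$.

**Proof.** The set $S=\{Df_i(\bar x)\mid i\in P\}\cup(-V(\bar x))$ is compact. If $0\notin\operatorname{conv}(S)$, then Lemma 2.1 gives a direction $d$ with $Df_i(\bar x)d<0$ for all $i\in P$ and $w\,d>0$ for all $w\in V(\bar x)$. For small $t>0$, the point $\bar x+td$ then improves every objective strictly and is feasible by Lemma 2.2. This is impossible.

Hence there are $w^1,\dots,w^q\in V(\bar x)$ and non-negative numbers $\lambda_i,\mu_j$ with total sum $1$ such that

$$\sum_{i\in P}\lambda_iDf_i(\bar x)=\sum_{j=1}^q\mu_jw^j.$$

If all $\lambda_i$ were zero, multiplication by the vector $d^0$ from EMFCQ would give $0=\sum_j\mu_jw^jd^0<0$. So we can divide by $\sum_i\lambda_i$. △

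Before turning to properly efficient points, we give two examples. They are not needed for the proof. The first concerns the classical argument for finitely many constraints [3, 10], which obtains positive weights from the unsolvability of a linearized system. It shows that this argument does not carry over.

**Example 3.1.** Let

- $n=3$, $m=1$, $p=2$, $\bar x=0$,
- $f_1(x)=x_1$, $f_2(x)=x_2$, $G(x,y)=x_1+x_2y+x_3y^2$,
- $v_1(x,y)=y$, $v_2(x,y)=1-y$.

Here $V(0)=\{(1,y,y^2)\mid y\in[0,1]\}$, and EMFCQ holds with $d^0=(-1,0,0)^\top$. If $w\,d\ge0$ for all $w\in V(0)$, then $d_1\ge0$, and $d_1=0$ forces $d_2\ge0$. So no such $d$ makes both $Df_1(0)d$ and $Df_2(0)d$ non-positive and one of them negative. Nevertheless, the third component of (3.1) gives $\mu_jy^j=0$ for all $j$, and the second then gives $\lambda_2=0$. △

The second example shows how far apart the weights may have to be.

**Example 3.2.** Given $p\ge2$ and $K>0$, let

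- $n=p$, $m=p-1$, $y=(y_2,\dots,y_p)$, $\bar x=0$,
- $f_i(x)=x_i$ for $i\in P$, and $G(x,y)=Kx_1+\sum_{i\ge2}y_ix_i$,
- $v_1(x,y)=1-\sum_{i\ge2}y_i$, and $v_i(x,y)=y_i$ for $i=2,\dots,p$.

Then $M=\{x\mid x_1\ge0,\ x_i\ge-Kx_1,\ i=2,\dots,p\}$. Thus $0$ is properly efficient with bound $K$, with $j=1$ in (1.1). Since $D_yG(0,y)=0$ and the active gradients $D_yv_l$ are linearly independent, the only lower level multiplier is $(\alpha,\gamma)=(1,0)$. Hence $V(0)=\{(K,y)\mid y\in Y(0)\}$, and EMFCQ holds. Any positive weights in (3.1) satisfy

$$\lambda_1=K\sum_{j=1}^q\mu_j\ \ge\ K\sum_{i\ge2}\lambda_i\ \ge\ (p-1)K\,\min_{i\in P}\lambda_i.\qquad\triangle$$

The following lemma is the only step of the proof that uses proper efficiency. It is an explicit form of the known characterizations mentioned in Section 1 (cf. [1, 6, 11]).

**Lemma 3.1.** Let $\bar x$ be locally properly efficient with bound $K$, and put $R=\max\{1,(p-1)K\}$. Then $\bar x$ is locally weakly efficient on $M$ for the objectives

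$$g_k=R\,f_k+\sum_{i\ne k}f_i,\qquad k\in P.$$

**Proof.** Let $x\in M$ lie in the neighbourhood from Definition 1.1 (b). Put $a_i=f_i(x)-f_i(\bar x)$, and let $a_k$ be the largest of these numbers. By (1.1), each negative $a_i$ is accompanied by a positive $a_j$ with $-a_i\le Ka_j\le Ka_k$. Hence $a_k\ge0$, and $a_i\ge-Ka_k$ for all $i\in P$. It follows that

$$g_k(x)-g_k(\bar x)=Ra_k+\sum_{i\ne k}a_i\ \ge\ \big(R-(p-1)K\big)a_k\ \ge\ 0.\qquad\triangle$$

We now obtain [4, Theorem 3.3], together with a local version and a bound on the weights.

**Theorem 3.2.** Let $\bar x$ be properly efficient, or only locally properly efficient, for VGSIP with bound $K$, and let EMFCQ hold at $\bar x$. Then the multiplier rule (3.1) holds with strictly positive weights. They can be chosen such that

$$1\le\lambda_i\le\max\{1,(p-1)K\},\qquad i\in P.$$

**Proof.** EMFCQ does not involve the objectives. By Lemma 3.1, we may therefore apply Theorem 3.1 to $g_1,\dots,g_p$. It gives the multiplier rule for these functions with weights $\theta_k\ge0$ of sum $1$. Since

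$$\sum_{k\in P}\theta_kDg_k(\bar x)=\sum_{i\in P}\big(1+(R-1)\theta_i\big)Df_i(\bar x),$$

this is (3.1) with $\lambda_i=1+(R-1)\theta_i\in[1,R]$. △

By Example 3.2, the upper bound cannot be lowered for any $p\ge2$ and $K>0$. For $p=1$ it equals $1$.

## 4. CONCLUSIONS

Under the standing assumptions and EMFCQ, the multiplier rule with positive weights for VGSIP is the rule for weakly efficient points, applied after a linear change of the objectives. The complete proof consists of one inequality for function values, two applications of Gordan's alternative and one shift of a violated index. It needs no contingent cones, no closedness of conic hulls and no separate treatment of the individual objectives. It also covers locally properly efficient points and gives the sharp bound $\max\{1,(p-1)K\}$ for the ratio of the largest to the smallest weight. The sufficient conditions of [4] for convex problems are independent of this argument and were not considered here.
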